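# Tight Generalization Bounds for Superhuman Imitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Subdominance minimization learns cost weights whose optimal behavior Pareto dominates human demonstrations. Its main guarantee bounds the expected failure rate on new demonstrations by the fraction of support vectors. We show that this guarantee needs a remainder term when tasks vary, and we determine that term. With $K\ge3$ features, $N$ demonstrations, horizon $T$, and $S$ states and actions, its order is $K(\Lambda+\log(N/K))/N$. Here $\Lambda=\log S\log T$ for deterministic dynamics (with $T\le 2^{\sqrt S}$), and $\Lambda=T\log S$ for stochastic dynamics. Our upper bound holds with high probability for all weights at once, and it counts only the demonstrations that are not dominated. Our lower bound matches it up to a universal constant for every learner that returns weights. On the hard instances, subdominance minimization has at most two support vectors on average.

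## 1. Introduction

An imitator that is at least as good as a demonstrator in every cost feature is at least as good under any nonnegative weighting of those features. Ziebart et al. (2022) made this the goal of imitation learning. Their method, minimally subdominant inverse optimal control (MinSub IOC), seeks weights with a high **superhuman percentile**: the probability of Pareto dominating a new demonstration. Their Theorem 6 states that this percentile is, on average, at least the fraction of training demonstrations that are not support vectors.

That statement gives no confidence level. It also charges for demonstrations that are dominated but lie inside the margin, and it does not say how many demonstrations are needed. We address all three points for the setting in which one weight vector is used across varying tasks.

First, we prove a **uniform, high-probability bound** whose leading term is the training failure rate. It needs no convexity, and it covers local optima and weights that fail on some demonstrations. For deterministic dynamics, its remainder is linear in the number of features and logarithmic in the horizon.

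Second, we prove **matching lower bounds**. They show that stochastic dynamics raise the dependence on the horizon from $\log T$ to $T$.

Third, we show that **MinSub IOC itself incurs the full remainder**. With three features it can have at most two support vectors on average and still fail on a constant fraction of the population. The support vector bound is therefore false for varying tasks without further assumptions.

## 2. Problem Formulation & Related Work

### 2.1. Tasks, Planners & Failure Rates

A **task** $x$ is a decision process with an initial state and $T\ge2$ steps. Each step has at most $S\ge2$ states, and each state has at most $S$ ordered actions. Transitions and state-action features in $\mathbb R^K_{\ge0}$ may depend on the step and the task. The feature vector of a behavior is its sum of features. For stochastic dynamics we take the expected sum, following Appendix B of Ziebart et al. (2022).

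Given $w\in\mathbb R^K_{\ge0}$, the **planner** takes, in each state, the first action that is optimal for the cost $w\cdot f$. We write $F_x(w)$ for its feature vector. An example $(x,y)$ is a task together with the feature vector of a demonstration in it. Given $N$ IID examples from a distribution $P$, define

$$\operatorname{err}(w)=P\big(F_x(w)\not\preceq y\big),\qquad \widehat{\operatorname{err}}(w)=\frac1N\sum_{i=1}^N \mathbb 1\big[F_{x_i}(w)\not\preceq y_i\big].$$

The superhuman percentile is $1-\operatorname{err}(w)$. Let $\operatorname{err}^*=\inf_w\operatorname{err}(w)$, and call $P$ **realizable** if some $w$ has $\operatorname{err}(w)=0$. We write $\log$ for base two, use $c,C$ for positive universal constants, and assume the usual measurability.

### 2.2. Subdominance & Support Vector Bounds

The absolute slack of example $i$ in feature $k$ is $\sigma_{ik}(w)=y_{ik}-F_{x_i}(w)_k$. The relative slack divides this by $y_{ik}$. Using either slack, MinSub IOC solves

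$$\min_{w,\alpha\succeq0}\ \frac1N\sum_{i=1}^N\operatorname*{agg}_k\,[1-\alpha_k\sigma_{ik}(w)]_++\frac\lambda2\|\alpha\|^2, \tag{1}$$

where agg is a sum or a maximum. The **support vectors** are $\mathrm{SV}=\{i:\alpha_k\sigma_{ik}(w)\le1\text{ for some }k\}$. Theorem 6 of Ziebart et al. (2022) asserts

$$\mathbb E\operatorname{err}(\hat w)\le \mathbb E|\mathrm{SV}|/N. \tag{2}$$

Its leave-one-out proof, after Vapnik & Chapelle (2000), requires that deleting a non-support vector leave the solution unchanged. Since (1) is nonconvex, such a deletion can change the global minimizer.

Memarrast et al. (2023) carry (2) over to fair classification. Shah et al. (2025) restate it under a convexity hypothesis on the achievable features. Campi & Garatti (2023) give high-probability bounds for stable compression schemes, which need the same invariance under deletion. Our counterexamples use several tasks and the linear-cost planner. We make no claim against the convex version of (2) or its restriction to one fixed task.

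### 2.3. Inverse Optimization & Parametric Planning

When every demonstration is the unique optimum for one weight vector, Fatemi et al. (2026) obtain the tight rate $K/N$.

The closest work on suboptimal demonstrations is Kitaoka (2026). Its Theorem 6.3 covers weights whose unique optimal solutions dominate every training example. It bounds their failure rate by $O\big((K\log(N\kappa/K)+\log(1/\delta))/N\big)$, where $\kappa$ bounds the number of solutions the planner can return. Its Theorem 6.5 exhibits consistent weights with failure rate $\Omega(K/N)$. These results leave the dependence on the size of the planning problem open.

For deterministic tasks, counting all trajectories makes $K\log\kappa$ equal to $KT\log S$. Counting only extreme trajectories, using the parametric shortest path bound of Chillara et al., gives $O(K^2\log^2(ST))$. We obtain $K\log S\log T$, prove it necessary for every learner, and drop the requirement of zero training failures.

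Our counting builds on the halving argument for parametric shortest paths (Gusfield, 1980; Chillara et al.) and on the use of parameter-space partitions in algorithm tuning (Balcan et al., 2021). Our deterministic hard instances adapt the recursion of Carstensen (1983) and Mulmuley & Shah (2001); see also Gajjar & Radhakrishnan (2019). That recursion creates many optimal paths. We make it report any chosen bit of a weight, in the spirit of bit extraction for neural networks (Bartlett et al., 1998).

## 3. Superhuman Generalization

For $N\ge K$, define

$$\Lambda=\begin{cases}\log S\,\log T&\text{deterministic tasks,}\\ T\log S&\text{stochastic tasks,}\end{cases}\qquad\qquad \varepsilon_N=\frac{K\big(\Lambda+\log(N/K)\big)}{N}.$$

All proofs are in Appendix A.

### 3.1. Counting Induced Behaviors

Let $\rho=(4eS^3)^{\lceil\log T\rceil+1}$ for deterministic tasks and $\rho=(eS^2)^T$ for stochastic tasks. In both cases $\ln\rho=\Theta(\Lambda)$.

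**Theorem 1.** *For any $n\ge K$ tasks, the tuple $(F_{x_1}(w),\dots,F_{x_n}(w))$ takes at most $(en\rho/K)^K$ values as $w$ varies.*

A direct count would pay a factor of $n^K$ at each stage of the dynamic program. We use Helly's theorem to reduce to $K$ tasks at a time, so this factor is paid once.

### 3.2. Generalization Bounds

**Theorem 2.** *Let $N\ge K$, $\delta\in(0,1)$, and*

$$\Delta=\frac{K\ln(2eN\rho/K)+\ln(8/\delta)}{N}.$$

*With probability at least $1-\delta$, every $w\succeq0$ satisfies*

$$\operatorname{err}(w)\le\widehat{\operatorname{err}}(w)+2\sqrt{\widehat{\operatorname{err}}(w)\,\Delta}+4\Delta, \tag{3}$$

*and also the inequality with $\operatorname{err}$ and $\widehat{\operatorname{err}}$ exchanged.*

Every demonstration that is not dominated is a support vector, so $\widehat{\operatorname{err}}\le|\mathrm{SV}|/N$ for every $\alpha$. The gap can be as large as one. For example, if $\lambda>0$ and all demonstrations have the same positive slacks, all are support vectors and none is a failure.

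**Corollary 3.** *For any data-dependent $\hat w$, with $\bar e=\mathbb E\,\widehat{\operatorname{err}}(\hat w)$,*

$$\mathbb E\operatorname{err}(\hat w)\le\bar e+C\big(\sqrt{\bar e\,\varepsilon_N}+\varepsilon_N\big).$$

*If $\hat w$ minimizes $\widehat{\operatorname{err}}$, the same bound holds with $\operatorname{err}^*$ in place of $\bar e$.*

### 3.3. Lower Bounds

In §3.3 and §3.4, assume $N\ge K\ge3$ and $S\ge100$. For deterministic tasks, also assume $T\le2^{\sqrt S}$. Learners may be randomized.

**Theorem 4.**

*(a) Consider any learner that maps the sample and a test task to an arbitrary behavior in that task. For every $L\in[0,1/2]$ there is a distribution with $\operatorname{err}^*\le L$ on which its expected failure rate is at least*

$$\operatorname{err}^*+c\min\Big\{1,\ \sqrt{LK\Lambda/N}+K\Lambda/N\Big\}.$$

*(b) For any learner that returns weights, there is a realizable distribution with $\mathbb E\operatorname{err}(\hat w)\ge c\min\{1,\varepsilon_N\}$.*

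Together with Corollary 3, this gives the minimax rate for learning weights:

$$\inf_{\hat w}\ \sup_{P\text{ realizable}}\mathbb E\operatorname{err}(\hat w)=\Theta\big(\min\{1,\varepsilon_N\}\big).$$

When $\log(N/K)=O(\Lambda)$, the second bound of Corollary 3 is also optimal among all learners, at every noise level $L$.

### 3.4. Necessity of the Remainder for MinSub IOC

**Theorem 5.** *Fix either slack and either aggregation in (1), and any rule for selecting a global minimizer. For every sufficiently small $\lambda>0$ there is a realizable distribution on which*

$$\mathbb E|\mathrm{SV}|\le2\qquad\text{and}\qquad\mathbb E\operatorname{err}(\hat w)\ge c\min\{1,\varepsilon_N\}.$$

*For absolute slack this holds for every $\lambda>0$.*

This contradicts (2) once $\min\{N,N\varepsilon_N\}$ exceeds a universal constant. In the other direction, Corollary 3 implies

$$\mathbb E\operatorname{err}(\hat w)\le2\,\mathbb E|\mathrm{SV}|/N+C\varepsilon_N.$$

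By Theorem 5, no other constant in place of 2 would allow a remainder of smaller order.

## 4. Continuous Control & Cursor Pointing

Letting $\Lambda$ grow in Theorem 4 shows that no distribution-free guarantee exists for unrestricted tasks with three features. Restrictions other than finiteness can nevertheless suffice. Let $\Pi(n)$ be the largest number of success/failure patterns that weights induce on $n$ examples.

**Proposition 6.** *In each setting below, the conclusion of Theorem 2 holds for the indicated weights with $\Delta=(\ln\Pi(2N)+\ln(8/\delta))/N$.*

*(a) Each task has at most $d$ unconstrained real controls, the features are convex quadratics in the controls with a strictly convex sum, and $w\succ0$. Then $\Pi(n)\le(16edn)^K$.*

*(b) There are $J$ possible tasks, with any dynamics and any fixed planner. Then $\Pi(n)\le(1+n/J)^{JK}$.*

*(c) $K=2$, tasks are arbitrary, and the planner returns a minimizer that depends only on the direction of $w\ne0$. Then $\Pi(n)\le2n+1$.*

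Part (a) covers the linear-quadratic cursor pointing model of Ziebart et al. (2022), where $d=2T$. It gives $\Delta=O((K\log(TN)+\log(1/\delta))/N)$ across arbitrary start and target positions. Part (c) shows that the dependence on task size begins exactly at three features.

## 5. Discussion & Future Work

A small support vector count does not certify superhuman behavior on new tasks. The training failure rate does, once a remainder of order $\varepsilon_N$ is included.

Our results are statistical and worst-case. We give no efficient algorithm for minimizing failures, and our hard tasks use near ties between behaviors, so coarsely quantized features may allow better rates. Three questions remain open. Can learners that do not return weights avoid the term $\log(N/K)$ when it exceeds $\Lambda$? What is the deterministic rate for horizons far beyond $2^{\sqrt S}$? Is Proposition 6(a) tight?

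## References

Balcan, M.-F., DeBlasio, D., Dick, T., Kingsford, C., Sandholm, T., and Vitercik, E. How much data is sufficient to learn high-performing algorithms? *STOC*, 2021.

Bartlett, P., Maiorov, V., and Meir, R. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

Bousquet, O., Hanneke, S., Moran, S., and Zhivotovskiy, N. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

Campi, M. C. and Garatti, S. Compression, generalization and learning. *JMLR*, 2023.

Carstensen, P. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.

Chillara, S., Gajjar, K., and Raja, N. Shortest paths with linear edge weights. Preprint.

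Devroye, L. and Lugosi, G. Lower bounds in pattern recognition and learning. *Pattern Recognition*, 1995.

Fatemi, P., Maskan, H., Sra, S., and Mohajerin Esfahani, P. Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866, 2026.

Gajjar, K. and Radhakrishnan, J. Parametric shortest paths in planar graphs. *FOCS*, 2019.

Goldberg, P. and Jerrum, M. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

Gusfield, D. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, UC Berkeley, 1980.

Kitaoka, A. Outperformance inverse optimization: Learning objective functions that outperform agent decisions. arXiv:2610.09890, 2026.

Matoušek, J. *Lectures on Discrete Geometry*. Springer, 2002.

Memarrast, O., Vu, L., and Ziebart, B. Superhuman fairness. *ICML*, 2023.

Mulmuley, K. and Shah, P. A lower bound for the shortest path problem. *JCSS*, 2001.

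Shah, R. N., Agadakos, N., Sasulski, S., Farajzadeh, A., Choudhury, S., and Ziebart, B. Imitation learning via focused satisficing. *IJCAI*, 2025.

Vapnik, V. and Chapelle, O. Bounds on error expectation for support vector machines. *Neural Computation*, 2000.

Ziebart, B. D., Choudhury, S., Yan, X., and Vernaza, P. Towards uniformly superhuman autonomy via subdominance minimization. *ICML*, 2022.

## A. Proofs

### A.1. Counting Induced Behaviors

The *overlay* of several partitions is their common refinement. The next lemma uses the standard lexicographic-minimum argument for Helly-type theorems (Matoušek, 2002).

**Lemma 7.** *Take $n\ge K$ finite partitions of $\mathbb R^K_{\ge0}$ into convex sets. If every $K$ of them have an overlay with at most $R$ cells, the full overlay has at most $\binom nK R$ cells.*

*Proof.* Choose one point from each cell of the full overlay, forming a finite set $X$. For a part $A$ of any partition, let $A^\circ=\operatorname{conv}(X\cap A)$. This is a compact subset of $A$.

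Fix a cell $A_1\cap\dots\cap A_n$, and let $p$ be the lexicographically least point of the nonempty compact set $\bigcap_iA_i^\circ$. The set $Q$ of points lexicographically smaller than $p$ is convex, and $Q,A_1^\circ,\dots,A_n^\circ$ have no common point. By Helly's theorem, some $K+1$ of these sets have no common point. One of them is $Q$, since all the others contain $p$.

Thus $p$ is the least point of $\bigcap_{i\in I}A_i^\circ$ for some $I$ of size $K$. The pair $(I,(A_i)_{i\in I})$ determines $p$, and $p$ determines the cell. There are at most $\binom nK R$ such pairs. □

A *choice* selects the first minimizer in a fixed list of at most $S$ linear functions of $w$. It partitions the weights into at most $S$ convex sets. By Lemma 7, for $m\ge K$, any collection of at most $m$ choices has at most

$$\binom mK S^K\le(emS/K)^K \tag{4}$$

joint outcomes.

*Proof of Theorem 1.* For each task we give a convex partition on whose parts $F_x$ is constant, such that any $K$ of these partitions have an overlay with at most $\rho^K$ cells. Lemma 7 then finishes the proof.

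**Stochastic tasks.** Partition the weights by the planner's full policy. By backward induction, this policy is $\pi$ exactly when, at every step and state, $\pi$ takes the first action minimizing its own action values. Those values are linear in $w$, so the parts are convex.

Consider $K$ tasks. Once their policies after step $t$ are fixed, their actions at step $t$ are given by at most $KS$ choices. By (4), these have at most $(eS^2)^K$ outcomes. Multiplying over the $T$ steps gives $\rho^K$.

**Deterministic tasks.** Pad the horizon to $2^{\lceil\log T\rceil}$ with zero-feature steps, and end in a single terminal state. For a segment of consecutive steps, define its *table* to list, for each connected pair of start and end states, the lexicographically first cheapest action sequence. The weights giving a particular table are described by strict and weak linear inequalities, so they form a convex set. The table of the whole task determines $F_x(w)$.

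Let $R_\ell$ be the largest overlay size for the tables of $K$ segments of length $2^\ell$. By (4), $R_0\le(eS^3)^K$.

For $\ell\ge1$, split the $K$ segments into $2K$ halves. By Lemma 7, the half tables have at most $\binom{2K}KR_{\ell-1}\le4^KR_{\ell-1}$ joint values. Each half of a first cheapest sequence is itself first and cheapest between its endpoints, since otherwise it could be replaced. So, given the half tables, each of the at most $KS^2$ full entries is a choice among at most $S$ fixed sequences, one per midpoint. By (4),

$$R_\ell\le(4eS^3)^KR_{\ell-1}.$$

Hence $R_{\lceil\log T\rceil}\le\rho^K$. □

### A.2. Generalization Bounds

*Proof of Theorem 2.* We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1). For binary losses with growth function $\Pi$, each of the events

$$\exists w:\ \operatorname{err}(w)-\widehat{\operatorname{err}}(w)>\eta\sqrt{\operatorname{err}(w)},\qquad \exists w:\ \widehat{\operatorname{err}}(w)-\operatorname{err}(w)>\eta\sqrt{\widehat{\operatorname{err}}(w)}$$

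has probability at most $4\Pi(2N)e^{-N\eta^2/4}$. Theorem 1 gives $\Pi(2N)\le(2eN\rho/K)^K$. With $\eta=2\sqrt\Delta$, each probability is therefore at most $\delta/2$.

Finally, $a\le b+2\sqrt{a\Delta}$ implies $\sqrt a\le\sqrt b+2\sqrt\Delta$. Substituting this back gives $a\le b+2\sqrt{b\Delta}+4\Delta$. □

*Proof of Corollary 3.* Let $X=\sup_w\big(\sqrt{\operatorname{err}(w)}-\sqrt{\widehat{\operatorname{err}}(w)}\big)^2$. The preceding proof gives $\Pr(X>4\Delta)\le\delta$ for every $\delta$. Integrating the tail gives $\mathbb EX\le C\varepsilon_N$.

Every $\hat w$ satisfies $\sqrt{\operatorname{err}(\hat w)}\le\sqrt{\widehat{\operatorname{err}}(\hat w)}+\sqrt X$. An empirical minimizer also satisfies $\sqrt{\operatorname{err}(\hat w)}\le\sqrt{\operatorname{err}^*}+2\sqrt X$. Square, take expectations, and apply Cauchy–Schwarz. □

### A.3. Reading the Digits of a Weight

Fix $n\ge2$ and $m\ge1$. Write an integer $\theta\in\{0,\dots,n^m-1\}$ in base $n$ as $\theta=\sum_{\ell=1}^mB_\ell r_\ell$, where $B_\ell=n^{m-\ell}$. Let $p_\ell=\sum_{j=1}^{\ell}B_jr_j$, and set $p_0=r_0=0$. For $u\in\{0,\dots,n-1\}$, define

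$$\phi_\ell(u)=B_\ell u(u+1)-u-2u\theta,$$

which is affine in $\theta$. Then

$$\phi_\ell(u)+2up_{\ell-1}\ \text{ is minimized at }u=r_\ell,\text{ with a gap of at least }1. \tag{5}$$

Indeed, its increment from $u-1$ to $u$ is $2B_\ell u-1-2(\theta-p_{\ell-1})$. Since $B_\ell r_\ell\le\theta-p_{\ell-1}\le B_\ell(r_\ell+1)-1$, the increment is at most $-1$ for $u\le r_\ell$ and at least $1$ for $u>r_\ell$.

**Lemma 8.** *For every $j\le m$ and $\beta:\{0,\dots,n-1\}\to\{0,1\}$, there is a decision process with entry states $0$ and $1$, at most $n$ actions, and step costs affine in $\theta$, such that entry state $\beta(r_j)$ has the strictly smaller optimal cost for every $\theta$. The process can be chosen to be either*

*(a) deterministic, with $2^j-1$ steps and at most $4nj+2$ states per step; or*

*(b) stochastic, with $j$ steps and two states per step.*

*Proof of (a).* A *chain* has integer states and step costs affine in $\theta$. At step $t$, action $u\in\{0,\dots,n-1\}$ moves state $i$ to $i+s_tu$, for a fixed sign $s_t$. Define action sequences $U_0=()$ and $U_\ell=(U_{\ell-1},r_\ell,U_{\ell-1})$.

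We prove the following claim by induction on $\ell$. For any $R,\Gamma>0$ and real functions $g_1,\dots,g_\ell$ of a digit, some chain of length $2^\ell-1$ has these properties for every $\theta$ and every entry state $|i|\le R$:

1. $U_\ell$ costs $A(\theta)+i\sum_{h\le\ell}g_h(r_h)$, where $A$ does not depend on $i$.
2. Every other action sequence costs at least $\Gamma$ more.
3. $U_\ell$ exits at $i+r_\ell$ and stays within $2n\ell$ of $i$.

The empty chain works for $\ell=0$. For $\ell\ge1$, put

$$R'=R+n2^\ell,\qquad G=\max_u|g_\ell(u)|,\qquad M=\Gamma+2R'G.$$

All reachable states have absolute value at most $R'$. We build three consecutive pieces, starting from the end. The terms $A_1,A_2,A_3$ below depend only on $\theta$.

*Last block.* Apply the induction hypothesis with range $R'$, gap $\Gamma$, and functions $u\mapsto-2MB_hu$ for $h<\ell$. Then reflect the states by $i\mapsto-i$. From entry $i$, the sequence $U_{\ell-1}$ now costs $A_3+2Mip_{\ell-1}$, wins by $\Gamma$, and exits at $i-r_{\ell-1}$.

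*Middle step.* Action $u$ moves $i$ to $i+u$ at cost $ig_\ell(u)+M\phi_\ell(u)$. Taking $u$ and then $U_{\ell-1}$ costs

$$A_3+M\big(\phi_\ell(u)+2up_{\ell-1}\big)+i\big(g_\ell(u)+2Mp_{\ell-1}\big).$$

By (5), any $u\ne r_\ell$ loses at least $M-2R'G=\Gamma$. So $(r_\ell,U_{\ell-1})$ beats all other continuations by $\Gamma$. Its cost is $A_2+i\chi$, where $\chi=g_\ell(r_\ell)+2Mp_{\ell-1}$ satisfies $|\chi|\le G+2Mn^m$.

*First block.* Apply the induction hypothesis with range $R$, gap $\Gamma+2R'(G+2Mn^m)$, and functions $u\mapsto g_h(u)-2MB_hu$ for $h<\ell$. A deviation from $U_{\ell-1}$ changes the exit state by at most $2R'$. It therefore saves at most $2R'|\chi|$ afterwards, which proves property 2.

The total cost of $U_\ell$ is

$$A_1+i\Big(\sum_{h<\ell}g_h(r_h)-2Mp_{\ell-1}\Big)+A_2+(i+r_{\ell-1})\chi.$$

The coefficient of $i$ is $\sum_{h\le\ell}g_h(r_h)$, which proves property 1. The three pieces move the state by $r_{\ell-1}$, $r_\ell$ and $-r_{\ell-1}$, and the last block starts within $2n$ of $i$. This proves property 3 and the claim.

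Now take $\ell=j$, $R=\Gamma=1$, $g_j=1-2\beta$, and all other $g_h=0$. The optimal costs satisfy $V(1)-V(0)=1-2\beta(r_j)$. Delete the states outside $[-2nj,2nj+1]$ and the actions leading to them. Action $0$ always remains available, and by property 3 both optimal paths survive.

*Proof of (b).* Let $V_\ell$ be the optimal cost with $\ell$ steps remaining. Suppose $V_{\ell-1}(1)-V_{\ell-1}(0)=ap_{\ell-1}$ for some $a>0$ independent of $\theta$. This holds for $\ell=1$, with $V_0=0$ and $a=1$.

Given $\tau\in\{0,1\}$ and a function $g$, choose $\eta\in(0,1]$ with $\eta\max|g|<1/4$. Prepend a step in which action $u$ in state $i$ costs $(a/n)(\phi_\ell(u)/2+\eta ig(u))$. The action leads to state $1$ with probability $(u+\tau\eta i)/n$ and to state $0$ otherwise. Its action value is

$$V_{\ell-1}(0)+\frac an\Big[\tfrac12\big(\phi_\ell(u)+2up_{\ell-1}\big)+\eta i\big(\tau p_{\ell-1}+g(u)\big)\Big].$$

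By (5), $u=r_\ell$ is optimal in both states. Hence

$$V_\ell(1)-V_\ell(0)=\frac{a\eta}n\big(\tau p_{\ell-1}+g(r_\ell)\big).$$

For $\ell<j$, take $\tau=1$ and $g(u)=B_\ell u$, which preserves the hypothesis. For $\ell=j$, take $\tau=0$ and $g=1-2\beta$. □

### A.4. Lower Bounds

We describe tasks with signed features and pad them to $T$ steps with zero features. Adding one large multiple of $\mathbf 1$ to every step of every task then makes all features positive. This changes neither the planner's actions nor the absolute slacks.

Put $Z=N^3$ and $H=2Z+1$, and let $e_k$ denote the $k$th unit vector. Each task has a *level* $z$, drawn independently and uniformly from $\{1,\dots,Z\}$. Levels will serve only to control the number of support vectors.

*Proof of Theorem 4(a).* We construct tasks that read individual bits of the weights, then apply the standard hypercube argument (Devroye & Lugosi, 1995).

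**Tasks.** In the deterministic case, let $m=\lfloor\log T\rfloor$ and let $n$ be the largest power of two at most $\sqrt S/5$. Then $n\ge2$, $2^m\le T$, and $4nm+3\le S$, because $m\le\sqrt S$. In the stochastic case, let $m=T-1$ and let $n$ be the largest power of two at most $S$. In both cases,

$$D:=(K-2)\,m\log n\ge cK\Lambda.$$

Each of the $m\log n$ bits of $\theta$ has the form $\beta(r_j)$. For each such bit and each $k\in\{3,\dots,K\}$, take the process of Lemma 8 and replace every step cost $a+a'\theta$ by the feature vector $ae_1+a'e_k$. Scale by a positive constant so that all trajectory totals lie in $[-1/4,1/4]^K$.

Prepend an initial state with four actions. The first two, indexed by $b\in\{0,1\}$, incur $He_{b+1}$ and enter the process at state $b$. The last two incur

$$y^b=He_{b+1}+z\mathbf 1$$

and enter one extra state with zero features. These are the two possible demonstrations. For each level we now have $D$ tasks, all within the size limits.

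A behavior starting with action $b$ dominates $y^b$, with all absolute slacks in $[z-1/4,z+1/4]$. So the planner always takes one of the first two actions. No behavior, even a randomized one, dominates both demonstrations. That would require $f_1+f_2\le2Z$, whereas every behavior has $f_1+f_2\ge H-1/2$.

Set $w_1=w_2=1$, and let each remaining $w_k$ range over $\{0,\dots,n^m-1\}$. In each task, the planner's first action is then the designated bit of $w_k$. Thus every pattern $v\in\{0,1\}^D$ of first actions is induced by some $w$.

We also use an *easy task* with two actions, $\mathbf 0$ and then $z\mathbf 1$, in which the second is demonstrated. Every $w$ succeeds on it.

**Distributions.** For $\mu,\nu\in(0,1]$, let $P_v$ give mass $\mu/D$ to each of the $D$ task indices and the remaining mass to the easy task. At index $h$, it demonstrates $y^{v_h}$ with probability $(1+\nu)/2$ and $y^{1-v_h}$ otherwise. Then $\operatorname{err}^*=\mu(1-\nu)/2$.

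Read a learner's behavior as the guess $b$ if it dominates $y^b$, and as the guess $0$ if it dominates neither. Its expected excess failure rate is at least

$$\frac{\mu\nu}D\sum_{h=1}^D\Pr(\text{guess at }h\ne v_h).$$

Suppose $N\mu\nu^2\le D/2$. If $v$ and $v'$ differ in one bit, the Hellinger affinity of their $N$-sample laws is

$$\Big(1-\tfrac\mu D\big(1-\sqrt{1-\nu^2}\big)\Big)^N\ge1-\frac{N\mu\nu^2}D\ge\frac12.$$

The two error probabilities of any test sum to at least half the squared affinity, which is at least $1/8$. Averaging over uniform $v$, each guess is therefore wrong with probability at least $1/16$. Hence some $P_v$ forces excess at least $\mu\nu/16$.

Taking $\nu=1$ and $\mu=\min\{1,D/(2N)\}$ gives a realizable distribution with excess at least $\mu/16$. If $L\ge D/(2N)$, taking $\mu=L$ and $\nu=\sqrt{D/(2NL)}$ gives $\operatorname{err}^*\le L$ and excess at least $\frac1{16}\sqrt{LD/(2N)}$. If $L<D/(2N)$, then $\sqrt{LD/N}<D/N$ and the first choice suffices. □

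*Proof of Theorem 4(b).* The realizable case of (a) supplies the term $K\Lambda/N$. It remains to force failure rate $cK\ln(eN/K)/N$, since the larger of two bounds is at least half their sum. We use a coupon collector argument of the kind used for proper classification (Bousquet et al., 2020).

Let $\omega=N/(K-2)$, $q=\lceil4\omega/\ln(e\omega)\rceil\ge4$, and $s=1/(4q+8)$. For $k\ge3$ and $1\le j\le q+1$, the one-step task $(k,j)$ has these actions, in order:

1. $H(e_1-e_2)$;
2. $H(e_2-e_1)$;
3. $s\big(e_k-(j-\frac12)(e_1+e_2)\big)$, omitted if $j=1$;
4. $s\big((j+\frac12)(e_1+e_2)-e_k\big)$, omitted if $j=q+1$;
5. $z\mathbf 1$, the demonstration.

Actions 1 and 2 fail, and one of them always has cost at most zero. So the planner never takes action 5. Actions 3 and 4 succeed, with all absolute slacks in $[z-1/4,z+1/4]$.

*Every $w$ fails on some task for each $k$.* Let $j(w,k)$ be the least $j\le q$ with $w_k\le(j+\frac12)(w_1+w_2)$, or $q+1$ if there is none. In task $(k,j(w,k))$, actions 3 and 4 have nonnegative cost when present. The planner therefore takes action 1 or 2.

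*The failures can be confined to any one index per $k$.* Given indices $j_k^*$, set $w_1=w_2=1$ and $w_k=2j_k^*$. For $j\ne j_k^*$, actions 1 and 2 cost zero and action 3 or 4 has negative cost, so the planner succeeds.

Draw the $j_k^*$ independently and uniformly. Let $P$ be uniform over the pairs $(k,j)$ with $j\ne j_k^*$. This distribution is realizable.

Fix $k$, and let $Y$ count its $q$ supported indices that are absent from the sample. Then

$$\mathbb EY=q\Big(1-\frac1{(K-2)q}\Big)^N\ge qe^{-2\omega/q}\ge\frac{4\omega}{\ln(e\omega)\sqrt{e\omega}}\ge1,$$

where the last step uses $\ln t\le\sqrt t$. The absence indicators are pairwise negatively correlated, so $\operatorname{Var}Y\le\mathbb EY$. Thus $\Pr(Y\ge1)\ge(\mathbb EY)^2/\mathbb EY^2\ge1/2$.

Given the sample, $j_k^*$ is uniform on the $Y+1$ unseen indices. Therefore $j(\hat w,k)\ne j_k^*$ with probability at least $1/4$. Each $k$ for which this happens adds $1/((K-2)q)$ to the failure rate. So for some choice of the $j_k^*$,

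$$\mathbb E\operatorname{err}(\hat w)\ge\frac1{4q}\ge\frac{\ln(e\omega)}{20\,\omega}\ge\frac{K\ln(eN/K)}{60N}.\qquad\square$$

### A.5. Support Vectors

*Proof of Theorem 5.* MinSub IOC returns weights, so one of the realizable distributions in §A.4 forces the stated failure rate. We show that $\mathbb E|\mathrm{SV}|\le2$ on all of them.

On these distributions, whenever the planner dominates an example of level $z$, all its absolute slacks lie in $[z-1/4,z+1/4]$. Among dominated examples, a smaller level thus means a strictly smaller slack in every feature. The same holds for relative slack if the common feature shift is large enough, because the ratios of the denominators $y_{ik}$ tend to one as the shift grows.

Let $\sigma_0>0$ be a lower bound on all slacks of dominated examples, and take $\lambda\le\sigma_0^2/(2NK)$.

Suppose $w$ dominates the whole sample, and put $a_k=1/\min_i\sigma_{ik}(w)$. Then $\lambda\|a\|^2\le1/(2N)$, and $\alpha=a$ has objective value $\lambda\|a\|^2/2$. For any $\alpha\succeq0$, let $t=\max_k[1-\alpha_k/a_k]_+\in[0,1]$. Under either aggregation, some example has loss at least $t$. Also $\alpha\succeq(1-t)a$. So the objective is at least

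$$\frac tN+\frac\lambda2(1-t)^2\|a\|^2\ge\frac\lambda2\|a\|^2+\frac t{2N}.$$

An optimal $\alpha$ must therefore have $t=0$, that is, $\alpha\succeq a$. The regularizer then forces $\alpha=a$.

A weight vector that fails on a training example has objective at least $1/N$, which exceeds the value $\lambda\|a\|^2/2$ above. By realizability, every global minimizer thus dominates the sample and has $\alpha=a$. Its support vectors are exactly the examples that attain the minimum slack in some feature.

If the sampled levels are distinct, only the example of least level does so. Two levels coincide with probability at most $N^2/(2Z)=1/(2N)$. Hence $\mathbb E|\mathrm{SV}|\le3/2$.

For absolute slack, multiplying all features by $b>0$ is equivalent to replacing $\lambda$ by $\lambda/b^2$. This covers every $\lambda>0$. □

### A.6. Continuous Control

*Proof of Proposition 6.* The proof of Theorem 2 uses the tasks only through $\Pi$, so it suffices to bound $\Pi$.

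(a) Write $f_k(u)=u^\top A_ku+2b_k^\top u+c_k$. Let $A(w)=\sum_kw_kA_k\succ0$ and $b(w)=\sum_kw_kb_k$. The optimal control is $u^*=-A(w)^{-1}b(w)$. By Cramer's rule, $\det(A(w))^2\,(f_k(u^*)-y_k)$ is a polynomial in $w$ of degree at most $2d$. The signs of $nK$ such polynomials determine the pattern.

By Warren's bound, in the form given by Goldberg & Jerrum (1995), $m\ge K$ polynomials of degree at most $r$ in $K$ variables have at most $(8erm/K)^K$ sign patterns, zeros included. Substitute $r=2d$ and $m=nK$.

(b) If task $j$ has $n_j$ examples, each planner feature acts as a threshold on $n_j$ numbers. So the number of patterns is at most $\prod_j(n_j+1)^K\le(1+n/J)^{JK}$.

(c) Write $w=(t,1-t)$. For $t<t'$, let $(h_1,h_2)$ be the planner's feature vector at $t'$ minus that at $t$. Optimality gives

$$th_1+(1-t)h_2\ge0\ge t'h_1+(1-t')h_2,$$

which implies $h_1\le0\le h_2$. Both features are therefore monotone in $t$, and each example is dominated on an interval of $t$. As $t$ increases, the pattern changes at most $2n$ times. □
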